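# The Price of Irrevocable Decisions in Decentralized Online Submodular Maximization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of monotone DR-submodular rewards by networked agents whose actions may grow but never shrink. In the adversarial online setting, given the optimal value within a factor of two, we determine the best approximation ratio for every down-closed convex set $\mathcal K\subseteq[0,1]^d$, up to a universal constant. It is $1/\Gamma(\mathcal K)$, where $\Gamma(\mathcal K)$ is the constant in a maximal inequality for $\mathcal K$-valued martingales. The worst value of $\Gamma$ lies between $\Omega(d^{1/3})$ and $O(d^{1/2})$. For deterministic projection-free learners, the worst-case ratio is $d^{-1/2}$ up to logarithmic factors. For matroids, we lose only a factor $O(\log d\log T)$ over $T$ rounds, for arbitrary monotone submodular functions. In the stochastic online setting, we obtain $(1-1/e)$-regret $O(T^{2/3})$ with one gradient and one linear optimization per round.

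**Keywords:** Irrevocable Decisions, Martingale Maximal Inequality, Submodular Maximization.

## 1. Introduction

Many applications of submodular maximization involve decisions that cannot be undone, such as installing a sensor, opening a facility, or giving a product to a customer. The continuous greedy method (Calinescu et al., 2011) seems well suited to them, because it only ever adds to its iterate.

Zhu et al. (2021) introduced decentralized online submodular maximization over time-varying networks. Their second algorithm plays the continuous greedy trajectory itself, so the network average of its actions never decreases. Their Theorem 2 states a $(1-1/e)$-regret of $O(T^{2/3})$ for it.

That statement does not hold. With one agent, $\mathcal K=[0,1]$ and $F(x)=x$, the algorithm plays $(t-1)/T$ and earns less than $T/2$. Its $(1-1/e)$-regret therefore exceeds $(1/2-1/e)T$. The step from their Eq. (101) to Eq. (102) needs $(1-1/T)^t\le 1/e$, which fails for $t<T$.

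This leaves open what a learner that never retracts a decision can achieve. We address the question in both settings of Zhu et al. Our contributions are as follows.

- In the adversarial setting, we characterize the optimal ratio for every down-closed convex set up to a universal constant. The lower bound holds for all randomized learners. The network affects only an additive term.
- We show that no polylogarithmic guarantee holds for general sets, even with unlimited computation. This also contradicts a conjecture of Kesselheim et al. (2024) on monotone norms.
- We determine the worst-case ratio of deterministic projection-free learners up to logarithmic factors.
- For matroids, we give an efficient polylogarithmic guarantee for all monotone submodular functions. Buchbinder et al. (2012) obtained one for weighted rank functions. To our knowledge, the best previous factor for general functions was $\tilde O(\sqrt d)$.
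- In the stochastic setting, we give an irrevocable algorithm that attains the rate stated by Zhu et al.

Two limitations remain. The learner that attains the characterization is not efficient. We also do not determine the worst-case exponent of $\Gamma$ within $[1/3,1/2]$.

Section 2 discusses earlier work and Section 3 collects background. Section 4 gives the model and the algorithms. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2. Related Work

Zhu et al. (2021) build on the centralized algorithms of Chen et al. (2018). Later work reduced the communication, oracle and network costs (Zhang et al., 2023; Wan et al., 2026; Lu et al., 2026). These later algorithms may decrease their actions freely.

The closest work on irrevocable decisions is that of Buchbinder et al. (2012). Their learner sees a set function and may then enlarge an independent set of a rank-$r$ matroid. For weighted rank functions they prove a competitive ratio $O(\log^2T\log d\log f_{\rm ratio})$, where $f_{\rm ratio}$ is the range of singleton values. They also prove a lower bound $\Omega(\log T\log(d/r))$. Devanur et al. (2013) handle general monotone submodular functions at an additional factor $\tilde O(\sqrt d)$.

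Our parameter $\Gamma$ is a finite-dimensional martingale form of the Hardy–Littlewood property of Banach lattices (García-Cuerva et al., 1993). Qiu (2012) showed that the related UMD constants of iterated $L_p(L_q)$ spaces grow exponentially with the number of iterations. The prefix hashing in our lower bound is familiar from the greater-than function, whose approximate rank has an analogous gap between exponents two and three (Alon et al., 2013).

Several other tools are borrowed. Passing to a Bayesian problem by minimax is standard (Abernethy et al., 2009). We recall the use of running maxima of posterior means from recent work of Kesselheim, Molinaro, Patton and Singla on online covering, and claim no novelty for that step. We also use the product-maximizing point of Lozanovskii (1969), multiplicative growth from online set cover (Alon et al., 2009), and the correlation argument for monotone contention resolution (Chekuri et al., 2014).

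## 3. Preliminaries

### 3.1 Notations

The symbols $\preceq$, $\vee$ and $\odot$ denote the coordinate-wise order, maximum and product. We write $\mathbf e_j$ for a unit vector, $\mathbb 1_S$ for the indicator of a set, and $\|\cdot\|$ for the Euclidean norm. Throughout, $d\ge2$ and
$$\ell=\lceil\log_2(6d)\rceil,\qquad \Lambda=1+\lfloor\log_2T\rfloor .$$
For $\mathcal K\subseteq[0,1]^d$ and nonnegative vectors $\mathbf z,\mathbf y$, let
$$h(\mathbf z)=\max_{\mathbf x\in\mathcal K}\langle\mathbf z,\mathbf x\rangle,\qquad \|\mathbf y\|_{\mathcal K}=\min\{\lambda\ge0:\mathbf y\in\lambda\mathcal K\},\qquad R=\max_{\mathbf x\in\mathcal K}\|\mathbf x\|.$$

### 3.2 Mathematical Background

A continuously differentiable $F:[0,1]^d\to\mathbb R_+$ is monotone DR-submodular if its gradient is nonnegative and order-reversing. We always assume $F(\mathbf 0)=0$. Such a function is concave along nonnegative directions, which gives
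$$F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y\rangle\quad\text{for all }\mathbf x,\mathbf y,\tag{1}$$
$$\langle\nabla F(\mathbf x),\mathbf y\rangle\le F(\mathbf y)\quad\text{for }\mathbf y\preceq\mathbf x.\tag{2}$$
Also $F(s\mathbf x)\ge sF(\mathbf x)$ for $s\in[0,1]$, and $F(\mathbf x\vee\mathbf y)\le F(\mathbf x)+F(\mathbf y)$.

Let $X(\mathbf y)$ be the random set containing each $j$ independently with probability $y_j$. The multilinear extension $\mathbb E f(X(\mathbf y))$ of a monotone submodular set function with $f(\emptyset)=0$ is monotone DR-submodular.

All martingales below live on finite probability spaces. For a martingale $\mathbf M_0,\dots,\mathbf M_n$, put $\mathbf M^*_t=\mathbf M_0\vee\dots\vee\mathbf M_t$ and $\mathbf M^*=\mathbf M_n^*$. We define
$$\Gamma(\mathcal K)=\sup\big\{\mathbb E\|\mathbf M^*\|_{\mathcal K}:\ \mathbf M\text{ is a }\mathcal K\text{-valued martingale}\big\}.$$
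Think of $\mathbf M_t$ as a forecast of the optimal action. Then $\Gamma$ is the expected factor by which $\mathcal K$ must be enlarged to hold all the forecasts at once.

## 4. Problem Formulation, Algorithms Design, and Assumptions

### 4.1 Problem Formulation

There are $N$ agents. In round $t$, agent $i$ plays $\mathbf x_i(t)\in\mathcal K$, obtains one stochastic gradient of its reward $F_{t,i}$, and sends a message to its current out-neighbors. Message length is not restricted. A learner is *irrevocable* if
$$\mathbf x_i(1)\preceq\mathbf x_i(2)\preceq\dots\preceq\mathbf x_i(T)\quad\text{for every }i.$$

Let $F_t=\frac1N\sum_iF_{t,i}$, and let $\mathbf x^*$ attain $\mathrm{OPT}=\max_{\mathbf x\in\mathcal K}\sum_tF_t(\mathbf x)$. The reward of agent $i$ is $A_i=\sum_tF_t(\mathbf x_i(t))$, and its $\alpha$-regret is $\alpha\,\mathrm{OPT}-\mathbb EA_i$.

In the adversarial setting, the rewards are arbitrary but fixed in advance. A *scale* is a number $V>0$ with $V\le\mathrm{OPT}\le2V$. In the stochastic setting, $F_{t,i}=F_i$ for all $t$, and we write $F=\frac1N\sum_iF_i$.

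A learner is *projection-free* if it accesses $\mathcal K$ only through an oracle that returns a maximizer of a given linear function. It must be feasible and irrevocable for every admissible set and every valid oracle.

### 4.2 Algorithms Design

The agents forward everything they know. Under Assumption 3 below, the average $\mathbf g_t$ of the gradients obtained in round $t$ is known to everyone after round $t+\tau$, where $\tau=(N-1)B$.

A *rule* receives gains $\mathbf g_1,\dots,\mathbf g_T\in[0,G]^d$ and outputs $\mathbf y_0\preceq\dots\preceq\mathbf y_T$ in $\mathcal K$, with $\mathbf y_t$ a function of $\mathbf g_1,\dots,\mathbf g_t$. We set $\mathbf y_t=\mathbf y_0$ for $t<0$ and $\mathbf Z=\sum_t\mathbf g_t$. An *$(\alpha,U)$-rule* satisfies
$$h(\mathbf Z)\ge U\quad\Longrightarrow\quad\sum_t\langle\mathbf g_t,\mathbf y_t\rangle\ge\alpha U.$$

**Algorithm 1: Decentralized Irrevocable Learning.** The input is a rule. In round $t$, each agent does the following.

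1. Play $\mathbf x(t)=\mathbf y_{t-\tau-1}$ and query the gradient there.
2. Exchange information with the neighbors.
3. If $t>\tau$, feed $\mathbf g_{t-\tau}$ to the rule.

For a matroid without loops and a threshold $\theta>0$, we use the following *doubling process*. It starts with $y_j=2^{-\ell}$ for all $j$. Whenever the cumulative gain of $j$ reaches a new positive multiple of $\theta/\ell$, with $y_j<1$ and $j$ not frozen, it tests
$$p_j=\Pr\big[j\in\operatorname{span}(X(\mathbf y)\setminus\{j\})\big].$$
If $p_j>2/3$, it freezes $j$ permanently. If $p_j<1/3$, it doubles $y_j$. Otherwise it may do either. Tests are handled one at a time, and $\mathbf y_t^\theta$ denotes the state after $\mathbf g_t$ has been processed.

To round the process, draw independent uniform $\zeta_j\in[0,1]$. Element $j$ *arrives* when $y_j\ge\zeta_j$ first holds, with initial arrivals ordered by index. It is accepted if the earlier arrivals do not span it. The set $I_t^\theta$ of accepted elements is independent and grows with $t$.

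**Algorithm 2: Decentralized Doubling for Matroids.** Run the doubling process for every $\theta\in\Theta=\{G2^k:0\le k<\Lambda\}$, and draw $\theta_0\in\Theta$ uniformly. In round $t$, each agent does the following.

1. Play $\frac13\mathbf y^{\theta_0}_{t-\tau-1}$, or play $I^{\theta_0}_{t-\tau-1}$ if the rewards are set functions.
2. Query the gradient at $\bigvee_\theta\mathbf y^\theta_{t-\tau-1}$, using the multilinear extension for set functions. This point need not lie in $\mathcal K$.
3. Exchange information and, if $t>\tau$, feed $\mathbf g_{t-\tau}$ to every process.

**Algorithm 3: Phased Continuous Greedy.** Set $K=\lceil T^{1/3}\rceil$, $\eta=3R\sqrt N/\sigma$, $w_k=(1-1/K)^{K-k}$ and $\mathbf x^{(1)}=\mathbf 0$. In phase $k=1,\dots,K$, each agent plays $\mathbf x^{(k)}$ and does the following.

1. Query the gradient there for $K$ rounds. Communicate for $\tau$ more rounds to obtain the average $\hat{\mathbf g}_k$ of all $NK$ estimates.
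2. In $K$ further rounds, take $K$ Frank–Wolfe steps over $\mathcal K$ on
$$\Phi_k(\mathbf v)=\sum_{s\le k}w_s\langle\hat{\mathbf g}_s,\mathbf v\rangle-\frac{\|\mathbf v\|^2}{2\eta},$$
and call the result $\mathbf v_k$.
3. Set $\mathbf x^{(k+1)}=\mathbf x^{(k)}+\mathbf v_k/K$.

After the last phase, the agents play $\mathbf x^{(K+1)}$.

### 4.3 Assumptions

**Assumption 1.** The set $\mathcal K\subseteq[0,1]^d$ is compact, convex and down-closed. It contains $\varepsilon\mathbb 1$ for some $\varepsilon>0$.

**Assumption 2.** The rewards are monotone DR-submodular. Given the past, the gradient estimates are unbiased and independent across agents. They lie in $[0,G]^d$ and have variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 3.** The union of any $B$ consecutive communication graphs is strongly connected. The agents share a random string and break ties in the same way.

## 5. Main Results

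Assumptions 1–3 are in force throughout. Put
$$E_T=(\tau+1)Gd+R\sigma\sqrt{T/N}.$$
We begin with the characterization.

**Theorem 1.** *Let $\Gamma=\Gamma(\mathcal K)$.*

*(a) Given a scale, Algorithm 1 with a suitable rule satisfies*
$$\mathbb EA_i\ge\frac{\mathrm{OPT}}{96\,\Gamma}-E_T\quad\text{for every }i.$$

*(b) Let $G\le V\le\varepsilon GT$. For every randomized irrevocable learner and every agent $i$, there are linear rewards with exact gradients and scale $V$ for which*
$$\mathbb EA_i\le\frac{12\,\mathrm{OPT}}{\Gamma}.$$

Taking $V=\varepsilon GT$ shows that the $\alpha$-regret is linear in $T$ for every $\alpha>12/\Gamma$. If no scale is given, guessing one uniformly from $\{Gd2^k:0\le k<\Lambda\}$ loses a factor $\Lambda$ in (a).

**Theorem 2.** *(a) Always $1\le\Gamma(\mathcal K)\le2\sqrt d$. If $\mathcal K$ is the down-closed convex hull of $m$ points, then $\Gamma(\mathcal K)\le1+\ln m$.*

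*(b) For every $d$ there is a down-closed $0/1$ polytope with $\Gamma(\mathcal K)\ge\frac1{10}\lfloor(d/2)^{1/3}\rfloor$.*

A monotone norm $\nu$ is *$p$-supermodular*, for $p\ge1$, if $\nu(\mathbf u+\mathbf w)^p-\nu(\mathbf u)^p$ is nondecreasing in $\mathbf u\succeq\mathbf 0$ for every $\mathbf w\succeq\mathbf 0$. Kesselheim et al. (2024) conjectured that every monotone norm is within a polylogarithmic factor of such a norm with polylogarithmic $p$. The support function of the polytope in Theorem 2(b), applied to absolute values, is a counterexample.

**Corollary 3.** *If $\nu$ is $p$-supermodular and $h\le\nu\le\kappa h$ on $\mathbb R^d_+$, then $p\kappa\ge\Gamma(\mathcal K)$. Hence some monotone norms require $p\kappa=\Omega(d^{1/3})$.*

For deterministic projection-free learners, the worst-case exponent is $1/2$.

**Theorem 4.** *(a) Given a scale, Algorithm 1 with a deterministic polynomial-time rule that makes $O(d\log d)$ linear optimization calls in total satisfies*
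$$\mathbb EA_i\ge\frac{\mathrm{OPT}}{6048\sqrt{d\ell}}-E_T.$$

*(b) Consider any deterministic projection-free irrevocable learner making at most $Q$ calls in total. There are a set $\mathcal K$, a valid oracle and linear rewards with scale $GT/2$ such that*
$$A_1\le\frac{4\log_2(8d+16Q)}{\lfloor\sqrt d\rfloor}\,\mathrm{OPT},\qquad\text{although}\qquad\Gamma(\mathcal K)\le1+\ln(d+Q+1).$$

Matroids avoid this polynomial loss, and no scale is needed for them.

**Theorem 5.** *If $\mathcal K$ is a matroid polytope, Algorithm 2 is feasible and irrevocable, and*
$$\mathbb EA_i\ge\frac{\mathrm{OPT}}{21\,\ell\Lambda}-(\tau+1)Gd.$$
*This holds both for continuous rewards and for monotone submodular set functions. In the latter case, the algorithm runs in polynomial time with value and independence oracles, at a further additive loss of $Gd$.*

**Corollary 6.** *In the model of Buchbinder et al. (2012), let the functions be integer-valued, normalized, monotone and submodular, with singleton values at most $G$. If $G$ and $T$ are known, there is an $O(\log d\,\log(dGT))$-competitive algorithm with running time polynomial in $d,G,T$.*

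Finally, irrevocable learners reach the ratio $1-1/e$ in the stochastic setting.

**Theorem 7.** *In the stochastic setting, suppose that $F$ is $L$-smooth. Algorithm 3 is irrevocable, queries gradients only at played points, and makes at most one linear optimization call per agent and round. Its $(1-1/e)$-regret is at most*
$$K(2K+\tau)F(\mathbf x^*)+\Big(\frac{3R\sigma}{\sqrt N}+\frac{LR^2}{2}\Big)T^{2/3}=O\big(T^{2/3}+NB\,T^{1/3}\big).$$

## 6. Performance Analysis

### 6.1 Adversarial Online Setting

We first reduce the problem to the design of rules. For any nondecreasing sequence in $[0,1]^d$, telescoping gives
$$\sum_t\langle\mathbf g_t,\mathbf y_t-\mathbf y_{t-\tau-1}\rangle\le(\tau+1)Gd.\tag{3}$$
This is why the delay caused by the network has only an additive cost.

**Lemma 8.** *Let $V$ be a scale and let $\alpha\le1$. Algorithm 1 with an $(\alpha,V/3)$-rule satisfies $\mathbb EA_i\ge\alpha\,\mathrm{OPT}/12-E_T$.*

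**Proof** All agents have the same reward $A$. Put $U=V/3$ and
$$\xi=\sum_t\langle\nabla F_t(\mathbf x(t))-\mathbf g_t,\mathbf x^*\rangle .$$
The summands are martingale differences, so $\mathbb E|\xi|\le R\sigma\sqrt{T/N}$. By (1),
$$3U\le\mathrm{OPT}\le A+h(\mathbf Z)+\xi.$$
Hence at least one of $A$, $h(\mathbf Z)$ and $\xi$ is at least $U$.

By (2), unbiasedness and (3),
$$\mathbb EA\ge\mathbb E\sum_t\langle\mathbf g_t,\mathbf x(t)\rangle\ge\alpha U\Pr[h(\mathbf Z)\ge U]-(\tau+1)Gd.$$
Markov's inequality gives $\mathbb EA\ge\alpha U\Pr[A\ge U]$ and $\mathbb E|\xi|\ge\alpha U\Pr[\xi\ge U]$. Adding the three inequalities yields $2\mathbb EA\ge\alpha U-E_T$. Finally, $U\ge\mathrm{OPT}/6$. ■

**Lemma 9.** *For every $U>0$ there is a $(1/(8\Gamma),U)$-rule.*

**Proof** Round every gain coordinate down to a multiple of $U/(2Td)$. This lowers $h(\mathbf Z)$ by at most $U/2$, and the true gains dominate the rounded ones. It suffices to earn $U/(8\Gamma)$ on the finite set $\mathcal S$ of rounded sequences with $h(\mathbf Z)\ge U/2$.

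Rules on rounded sequences form a compact convex set, and their earnings are linear in the rule. By the minimax theorem, it suffices to earn $U/(8\Gamma)$ in expectation against each known distribution on $\mathcal S$.

For each sequence, choose $\mathbf y^*\in\mathcal K$ with $\langle\mathbf Z,\mathbf y^*\rangle=U/2$. Define
$$\mathbf M_t=\mathbb E[\mathbf y^*\mid\mathbf g_1,\dots,\mathbf g_t],\qquad H_t=\{\|\mathbf M_t^*\|_{\mathcal K}\le2\Gamma\}.$$
The events $H_t$ decrease, $H_0$ always holds, and $\Pr[H_T]\ge1/2$.

Output $\mathbf y_t=\mathbf M_t^*/(2\Gamma)$ while $H_t$ holds, and keep the last output afterwards. This is a rule. Since $\mathbf g_t$ and $H_t$ are determined at time $t$,
$$\mathbb E\sum_t\langle\mathbf g_t,\mathbf y_t\rangle\ge\frac1{2\Gamma}\sum_t\mathbb E\big[1_{H_t}\langle\mathbf g_t,\mathbf y^*\rangle\big]\ge\frac{\Pr[H_T]}{2\Gamma}\cdot\frac U2\ge\frac U{8\Gamma}.\qquad■$$

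The next lemma uses $1\le\Gamma<\infty$, which is proved independently in Theorem 2(a).

**Lemma 10.** *Some $\mathcal K$-valued martingale satisfies $\Pr[\|\mathbf M^*\|_{\mathcal K}>\Gamma/3]>1/2$.*

**Proof** Suppose not, and put $\lambda=\Gamma/3$. A constant martingale of gauge one shows that $\lambda\ge1$.

Cut the trajectory of any martingale greedily into maximal consecutive segments whose coordinate-wise maxima have gauge at most $\lambda$. Each segment is nonempty and starts at a stopping time. Given the history at that time, the rest of the process is a $\mathcal K$-valued martingale. So another segment follows with probability at most $1/2$.

The expected number of segments is therefore at most two. Subadditivity of the gauge gives $\mathbb E\|\mathbf M^*\|_{\mathcal K}\le2\lambda$. Thus $\Gamma\le2\Gamma/3$, a contradiction. ■

**Proof of Theorem 1.** Part (a) follows from Lemmas 8 and 9.

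For (b), give all agents the same linear rewards $\langle\mathbf g_t,\cdot\rangle$. The mean action $\bar{\mathbf x}(t)=\mathbb E\mathbf x_i(t)$, taken over the learner's randomness, is a deterministic function of the earlier gains. It lies in $\mathcal K$ and is nondecreasing in $t$.

Let $\mathbf M_0,\dots,\mathbf M_n$ be given by Lemma 10, and put $\lambda=\Gamma/3$. We generate gains in stages $k=0,\dots,n$. In stage $k$, as long as the upcoming mean action has a coordinate with $\bar x_j(t)<M_{k,j}/\lambda$, issue $\mathbf g_t=G\mathbf e_j$ for the first such $j$. As soon as the total gain satisfies $h(\mathbf Z)\ge V$, *halt*. After halting, or after the last stage, all remaining gains are zero.

After $s$ nonzero gains we have $h(\mathbf Z)\ge\varepsilon Gs$. So fewer than $T$ rounds have been used whenever the construction has not halted. Moreover, $h(\mathbf Z)\le V+G\le2V$ always.

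Let $\mathbf z_k$ be the total gain of stage $k$, and put $Y=\sum_k\langle\mathbf z_k,\mathbf M_k\rangle$. On the generated sequence, the learner's expected reward is at most $Y/\lambda$. The vector $\mathbf z_k$ is determined by $\mathbf M_0,\dots,\mathbf M_k$, so
$$\mathbb EY=\mathbb E\langle\mathbf Z,\mathbf M_n\rangle\le2V.$$
Thus $Y\le4V$ with probability at least $1/2$. Some outcome therefore has both $Y\le4V$ and $\|\mathbf M^*\|_{\mathcal K}>\lambda$.

For this outcome the construction must halt. Otherwise all stages finish, and the upcoming mean action dominates $\mathbf M^*/\lambda\notin\mathcal K$. Fix the resulting sequence in advance. It has $V\le\mathrm{OPT}\le2V$ and $\mathbb EA_i\le12V/\Gamma$. ■

**Proof of Theorem 2.** (a) Constant martingales give $\Gamma\ge1$.

Let $\mathbf u$ maximize $\prod_ju_j$ over $\mathcal K$. First-order optimality gives $\sum_jx_j/u_j\le d$ for all $\mathbf x\in\mathcal K$. By Doob's inequality, the set $S=\{j:M_j^*>\sqrt d\,u_j\}$ satisfies
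$$\mathbb E|S|\le\sum_j\frac{\mathbb EM_{0,j}}{\sqrt d\,u_j}\le\sqrt d.$$
Each $M_j^*\mathbf e_j$ lies in $\mathcal K$, and $\mathbf M^*\preceq\sqrt d\,\mathbf u+\sum_{j\in S}M_j^*\mathbf e_j$. Hence $\Gamma\le2\sqrt d$.

Now let $\mathcal K$ be generated by $\mathbf v_1,\dots,\mathbf v_m$. Write $\mathbf M_n\preceq\sum_kp_k\mathbf v_k$ with a random probability vector $p$. Let $p_k^*$ be the maximum over time of the conditional expectations of $p_k$, and let $q_k=\mathbb Ep_k$. Then $\mathbf M^*\preceq\sum_kp_k^*\mathbf v_k$, and Doob's inequality gives
$$\mathbb E\|\mathbf M^*\|_{\mathcal K}\le\sum_k\int_0^1\min\{1,q_k/s\}\,ds=1+\sum_kq_k\ln\frac1{q_k}\le1+\ln m.$$

(b) Put $J=\lfloor(d/2)^{1/3}\rfloor$, and index $2J^3$ of the coordinates by $[J]^3\times\{0,1\}$. For every binary string $\pi$ of length less than $J$ and every $c\in[J]$, draw an independent uniform label $\phi(\pi,c)\in[J]$. For $\omega\in\{0,1\}^J$, define
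$$S(\omega)=\{(j,c,\phi(\omega_{<j},c),\omega_j):j,c\in[J]\},$$
$$S'(\omega)=\{(j,c,\phi(\omega_{<j},c),1-\omega_j):j,c\in[J]\}.$$
The first set encodes the branches taken by $\omega$, and the second encodes the branches passed over.

We claim that the labels can be fixed so that
$$|S(\omega')\cap S'(\omega)|\le5J\quad\text{for all }\omega,\omega'.\tag{4}$$
The intersection is empty if $\omega=\omega'$. Otherwise, let $j_0$ be the first position where the strings differ. Levels $j<j_0$ contribute nothing, and level $j_0$ contributes $J$.

At later levels the prefixes differ. Their contribution is at most a sum $Y$ of at most $J^2$ independent indicators of mean $1/J$. Hence
$$\Pr[Y\ge4J]\le e^{-4J}\,\mathbb Ee^Y\le e^{(e-5)J}<4^{-J}.$$
A union bound over the $4^J$ pairs proves (4).

Let $\mathcal K$ be the down-closed convex hull of the vectors $\mathbb 1_{S(\omega)}$ and all unit vectors. By (4), $\langle\mathbb 1_{S'(\omega)},\mathbf x\rangle\le5J$ on $\mathcal K$.

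Take $\omega$ uniform and $\mathbf M_j=\mathbb E[\mathbb 1_{S(\omega)}\mid\omega_{\le j}]$. Every level-$j$ coordinate of $S'(\omega)$ has value $1/2$ in $\mathbf M_{j-1}$. Thus $\langle\mathbb 1_{S'(\omega)},\mathbf M^*\rangle\ge J^2/2$, and $\|\mathbf M^*\|_{\mathcal K}\ge J/10$. ■

**Proof of Corollary 3.** We use the convexity argument of Garsia (1973). By duality, there is a random $\mathbf W\succeq\mathbf 0$ with $h(\mathbf W)\le1$ and $\langle\mathbf W,\mathbf M^*\rangle=\|\mathbf M^*\|_{\mathcal K}$. Let $\mathbf z_t$ be the restriction of $\mathbf W$ to the coordinates whose maximum is first attained at time $t$. Put $\mathbf a_t=\sum_{s\le t}\mathbb E_s\mathbf z_s$, where $\mathbb E_s$ conditions on the history at time $s$. Then
$$\mathbb E\|\mathbf M^*\|_{\mathcal K}=\sum_t\mathbb E\langle\mathbb E_t\mathbf z_t,\mathbf M_t\rangle=\mathbb E\langle\mathbf a_n,\mathbf M_n\rangle\le\mathbb E\nu(\mathbf a_n).$$

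Suppose first that $\Psi=\nu^p$ is differentiable on the orthant. It is convex and has a nondecreasing gradient, so
$$\mathbb E\Psi(\mathbf a_n)-\Psi(\mathbf 0)\le\sum_t\mathbb E\langle\nabla\Psi(\mathbf a_t),\mathbf z_t\rangle\le\mathbb E\langle\nabla\Psi(\mathbf a_n),\mathbf W\rangle\le p\kappa\,\mathbb E\nu(\mathbf a_n)^{p-1}.$$
In general, average $\Psi$ over small nonnegative shifts with a smooth density, and let the shifts tend to zero. Hölder's inequality now gives $\mathbb E\nu(\mathbf a_n)\le p\kappa$. ■

The efficient algorithms rest on the following lemma. Let $\rho(\theta)$ be the rank of $\{j:Z_j\ge\theta\}$.

**Lemma 11.** *For every gain sequence, the doubling process has the following properties.*

*(a) $\sum_t\langle\mathbf g_t,\mathbf y_t^\theta\rangle\ge\theta\rho(\theta)/(6\ell)$.*

*(b) $\mathbb Ef(I_t^\theta)\ge\frac13\mathbb Ef(X(\mathbf y_t^\theta))$ for every monotone submodular $f$ with $f(\emptyset)=0$. In particular, $\mathbf y_t^\theta/3$ lies in the matroid polytope.*

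**Proof** We drop the superscript.

(a) Before $y_j$ doubles from $v$ to $2v$, coordinate $j$ receives a further gain of $\theta/\ell$. This gain arrives in rounds that end with $y_j\ge v$. Summing over all doublings,
$$\sum_t\langle\mathbf g_t,\mathbf y_t\rangle\ge\frac\theta\ell\big(\|\mathbf y_T\|_1-d2^{-\ell}\big)\ge\frac\theta\ell\Big(\|\mathbf y_T\|_1-\frac16\Big).$$

If $Z_j\ge\theta$, then $j$ is frozen or $y_{T,j}=1$. In either case, $X(\mathbf y_T)$ spans $j$ with probability at least $1/3$. Applying this to a basis of $\{j:Z_j\ge\theta\}$ gives
$$\rho(\theta)/3\le\mathbb E\operatorname{rank}X(\mathbf y_T)\le\|\mathbf y_T\|_1.$$
This proves (a) when $\rho(\theta)\ge1$. The case $\rho(\theta)=0$ is trivial.

(b) Let $X=\{j:\zeta_j\le y_{t,j}\}$, and let $\Delta_j$ be the marginal value of $j$ with respect to $X\cap\{1,\dots,j-1\}$. Then $f(X)=\sum_{j\in X}\Delta_j$. By submodularity, $f(I_t)\ge\sum_{j\in I_t}\Delta_j$.

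Fix $\zeta_j\le y_{t,j}$, which fixes the step at which $j$ arrives. If that step is a doubling, the test ensures acceptance with probability at least $1/3$. If $j$ arrives initially, then with probability at least $5/6$ nothing else does, and $j$ is accepted.

Both the acceptance indicator and $\Delta_j$ are nondecreasing in the other variables $\zeta_k$. By Harris's inequality, nondecreasing functions of independent variables are nonnegatively correlated. Therefore
$$\mathbb E[1_{j\in I_t}\Delta_j]\ge\tfrac13\mathbb E[1_{j\in X}\Delta_j].$$
Summing over $j$ proves the inequality. Taking $f(S)=1_{j\in S}$ gives $\mathbf y_t/3\preceq\mathbb E\mathbb 1_{I_t}$, which proves the last claim. ■

**Proof of Theorem 4.** (a) Compute $c_j=h(\mathbf e_j)$ with $d$ calls, and start from $\mathbf u=\mathbf c/d\in\mathcal K$. While the oracle finds $\mathbf v\in\mathcal K$ with $\sum_jv_j/u_j>7d$, replace $\mathbf u$ by $(1-1/d)\mathbf u+\mathbf v/d$. Each replacement multiplies $\prod_ju_j$ by at least
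$$\Big(1-\frac1d\Big)^d\Big(1+\frac1{d-1}\sum_j\frac{v_j}{u_j}\Big)\ge2.$$
Since $\mathbf u\preceq\mathbf c$, there are at most $d\log_2d$ replacements.

Put $\lambda=\sqrt{d\ell}$. At termination, each $\mathbf x\in\mathcal K$ has at most $7d/\lambda$ coordinates with $x_j>\lambda u_j$. Hence
$$h(\mathbf Z)\le\lambda\langle\mathbf Z,\mathbf u\rangle+\frac{7d}\lambda\max_jc_jZ_j.\tag{5}$$

Run the doubling process for the rank-one uniform matroid on the gains $\mathbf c\odot\mathbf g_t$, with $\theta=U\lambda/(14d)$. Here $p_j=1-\prod_{k\ne j}(1-y_k)$ can be computed exactly. Output
$$\tfrac12\mathbf u+\tfrac16\,\mathbf c\odot\mathbf y_t^\theta,$$
which lies in $\mathcal K$ by Lemma 11(b).

If $h(\mathbf Z)\ge U$, then (5) gives $\langle\mathbf Z,\mathbf u\rangle\ge U/(2\lambda)$ or $\max_jc_jZ_j\ge\theta$. In the first case the rule earns at least $U/(4\lambda)$. In the second it earns at least $\theta/(36\ell)=U/(504\lambda)$. Lemma 8 with $U=V/3$ completes the proof.

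(b) We construct the oracle and the gains together. Put
$$J=\lfloor\sqrt d\rfloor,\qquad m=\log_2(8d+16Q),\qquad \beta=2m/J.$$
We may assume $J\ge2$, since otherwise the claim is trivial. Choose $J$ disjoint blocks of $J$ coordinates each. We maintain a list of *recorded* sets, initially all singletons, and a set $D$ of *dropped* coordinates, initially empty. A recorded set $S$ has weight $2^{|S\cap D|}$.

*Stages.* At the start of stage $j$, choose the two coordinates $a_j,b_j$ of block $j$ that are contained in the least total weight of recorded sets. While agent 1 plays a value below $\beta$ on one of them, give all agents gain $G$ on such a coordinate. Once both values are at least $\beta$, *keep* the coordinate that has received more gain and drop the other. Then start the next stage in the same round.

*Oracle.* In stage $j$, call a set *live* if it lies in the blocks, has at most one coordinate per block, uses only kept coordinates in earlier blocks, and uses only $a_j$ or $b_j$ in block $j$. The oracle returns the indicator of a best set among the live sets and the subsets of recorded sets. If the answer is live, it is recorded.

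The family available to the oracle only shrinks, and it retains every earlier answer.

*The final set.* Stop when all stages finish or the $T$ rounds end. In the latter case, also keep the better coordinate of the current pair. Let $\mathcal K$ be the down-closed convex hull of the recorded sets and the set of kept coordinates. Every answer given is a maximizer over this $\mathcal K$. Since the learner is deterministic, it behaves identically when $\mathcal K$, the answers and the gains are fixed in advance. Theorem 2(a) gives the stated bound on $\Gamma$.

*The stages cannot all finish.* A recorded set has at most one coordinate in block $j$. So $a_j$ and $b_j$ together carry at most a $2/J$ fraction of the weight present at the start of stage $j$. A set recorded during that stage has weight at most two at its end. The total weight therefore never exceeds
$$(1+2/J)^J(d+2Q)\le2^m.$$
Thus every recorded set meets $D$ in at most $m$ coordinates, and $\sum_{j\in D}x_j\le m$ on $\mathcal K$. If all stages finished, irrevocability would give the last action $\sum_{j\in D}x_j\ge\beta J=2m$, which is infeasible.

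Hence a gain is issued in every round. The learner earns at most $\beta GT$. The kept coordinates receive at least half of all the gain, so $GT/2\le\mathrm{OPT}\le GT$. ■

**Proof of Theorem 5.** Feasibility follows from Lemma 11(b), and the actions are nondecreasing by construction. Let
$$Y=\sum_{\theta\in\Theta}\sum_tF_t(\mathbf y^\theta_{t-\tau-1}).$$
Then $\mathbb EA_i\ge\mathbb EY/(3\Lambda)$. For continuous rewards this follows from $F_t(\mathbf y/3)\ge F_t(\mathbf y)/3$. For set functions it follows from Lemma 11(b), since the variables $\zeta_j$ are independent of the doubling processes.

Apply (1) at the query points and use subadditivity under $\vee$. This gives
$$\mathrm{OPT}\le\mathbb EY+\mathbb Eh(\mathbf Z).$$
The greedy formula for matroids and the bound $Z_j\le GT$ give
$$h(\mathbf Z)=\int_0^\infty\rho(s)\,ds\le Gd+\sum_{\theta\in\Theta}\theta\rho(\theta).$$
By (2), (3) and Lemma 11(a),
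$$\mathbb EY\ge\frac1{6\ell}\,\mathbb E\sum_{\theta\in\Theta}\theta\rho(\theta)-\Lambda(\tau+1)Gd.$$
Combining the three displays yields $\mathrm{OPT}\le7\ell\,\mathbb EY+7\ell\Lambda(\tau+1)Gd$. Dividing by $21\ell\Lambda$ proves the bound.

For set functions, the marginal values at one sampled set form a valid gradient estimate. There are at most $d\ell\Lambda$ tests. With $O(\log(dT))$ fresh samples per test, all of them are valid with probability at least $1-1/T$. Couple the run with one in which invalid outcomes are corrected. The expected rewards differ by at most $\mathrm{OPT}/T\le Gd$, and the played sets are independent in both runs. ■

**Proof of Corollary 6.** Take $N=1$. When a function is revealed, feed $m$ copies of it to Algorithm 2 and select the last set played. By monotonicity, this earns at least the average reward of those $m$ rounds. Theorem 5 gives expected reward at least
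$$\frac{\mathrm{OPT}}{21\ell\,(1+\log_2(mT))}-\frac{2Gd}{m}.$$
A nonzero optimum is at least one. So some $m$ polynomial in $d,G,T$ makes the second term at most half of the first. ■

### 6.2 Stochastic Online Setting

**Proof of Theorem 7.** The iterates are nondecreasing. Each is a convex combination of $\mathbf 0$ and points of $\mathcal K$, so it is feasible.

The squared diameter of $\mathcal K$ is at most $2R^2$, and $\Phi_k$ is concave and $(1/\eta)$-smooth. The Frank–Wolfe bound (Jaggi, 2013, Theorem 1) therefore gives
$$\Phi_k(\mathbf v_k)\ge\Phi_k^*-\frac{4R^2}{\eta K},\qquad\text{where }\Phi_k^*=\max_{\mathcal K}\Phi_k.$$
Let $\mathbf v_k^*$ be the exact maximizer. Strong concavity of $\Phi_{k-1}$ yields
$$w_k\langle\hat{\mathbf g}_k,\mathbf v_k\rangle=\Phi_k(\mathbf v_k)-\Phi_{k-1}(\mathbf v_k)\ge\Phi_k^*-\Phi_{k-1}^*-\frac{4R^2}{\eta K}+\frac{\|\mathbf v_k-\mathbf v_{k-1}^*\|^2}{2\eta}.\tag{6}$$

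Given the earlier phases, the error $\boldsymbol\xi_k=\hat{\mathbf g}_k-\nabla F(\mathbf x^{(k)})$ has mean zero and variance at most $\sigma^2/(NK)$. Hence
$$w_k\mathbb E\langle\boldsymbol\xi_k,\mathbf v_k\rangle=w_k\mathbb E\langle\boldsymbol\xi_k,\mathbf v_k-\mathbf v_{k-1}^*\rangle\le\frac{\eta\sigma^2}{2NK}+\frac{\mathbb E\|\mathbf v_k-\mathbf v_{k-1}^*\|^2}{2\eta}.\tag{7}$$
Subtract (7) from the expectation of (6) and sum over $k$. Using $\Phi_0^*=0$ and $\Phi_K^*\ge\Phi_K(\mathbf x^*)$, we obtain
$$\sum_kw_k\mathbb E\langle\nabla F(\mathbf x^{(k)}),\mathbf x^*-\mathbf v_k\rangle\le\frac{9R^2}{2\eta}+\frac{\eta\sigma^2}{2N}=\frac{3R\sigma}{\sqrt N}.\tag{8}$$

Let $\Delta_k=F(\mathbf x^*)-F(\mathbf x^{(k)})$. Smoothness and (1) give
$$\Delta_{k+1}\le\Big(1-\frac1K\Big)\Delta_k+\frac1K\langle\nabla F(\mathbf x^{(k)}),\mathbf x^*-\mathbf v_k\rangle+\frac{LR^2}{2K^2}.$$
Unrolling this recursion and applying (8),
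$$\mathbb E\Delta_{K+1}\le\frac{F(\mathbf x^*)}e+\frac1K\Big(\frac{3R\sigma}{\sqrt N}+\frac{LR^2}2\Big).$$
The phases occupy $K(2K+\tau)$ rounds, each contributing at most $F(\mathbf x^*)$ to the regret. Every later round contributes at most the second term of the last display. Since $T/K\le T^{2/3}$, the theorem follows. ■

## 7. Conclusion

A learner that never retracts a decision can reach the ratio $1-1/e$ when rewards are stochastic. Against an adversary, and given a scale, its best ratio is $\Theta(1/\Gamma(\mathcal K))$, whatever the network. The loss is polylogarithmic for matroids and polynomial for some other sets. For deterministic projection-free learners with polynomially many oracle calls, the worst-case loss is $\tilde\Theta(\sqrt d)$. It remains open where in $[1/3,1/2]$ the worst-case exponent of $\Gamma$ lies, and whether randomized projection-free learners can beat the exponent $1/2$.
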